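# Consistency problem for two-variable patterns is decidable in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the consistency problem for nonerasing patterns with at most two variables is decidable in time $2^{(\log N)^{O(1)}}$, where $N$ is the total length of the examples. The alphabet, the examples and the number of variable occurrences are unrestricted. The same bound holds for finding a descriptive two-variable pattern. The proof shows that an independent system of two-variable word equations with constants has size polylogarithmic in the length of its witnesses. Polynomial time, and the case of three variables, are not settled.

## 1 Introduction

A pattern $\pi$ is a nonempty string of constants and variables. Replacing each variable by a nonempty constant string gives a member of its language $L(\pi)$ [2]. A pattern is *descriptive* for a sample if its language contains the sample and is minimal with this property in the class under consideration. It is *consistent* with a labelled sample if it generates all positive examples and no negative one.

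Angluin [2] found descriptive one-variable patterns in polynomial time and asked about more variables. Ko and Hua [12] showed that the natural extension of her method to two variables runs into an NP-complete subproblem. The one-variable algorithm was later improved [6], but the two-variable question has remained open.

The same gap appears when negative examples are present. Ko, Marron and Tzeng [13] proved consistency NP-hard for unrestricted patterns. They also proved that finding a common two-variable pattern is NP-complete if the examples are incomplete. Kearns and Pitt [11] learned $k$-variable patterns under product distributions, with unions of patterns as hypotheses. Sakamoto [17] asked for a single pattern and arbitrary examples, and presented a polynomial-time decision procedure for one variable.

His approach uses the fact that the symbol counts of a one-variable pattern determine the substitution for each example. With two variables, each example has its own choice of substitutions, and these choices have exponentially many combinations.

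We show that few combinations can be realized by a pattern. This is a question about independent systems of word equations [4]. Such systems are finite [1, 7]. Length-dependent bounds are known for solutions of maximal rank [9, 16]. Nowotka and Saarela [15] obtained constant bounds for one variable with constants and for three variables without constants; see also [8]. None of these bounds covers two variables with constants, although a single such equation can be solved in polynomial time [5].

We prove a polylogarithmic bound for this case (Theorem 1). It gives quasi-polynomial algorithms for two-variable consistency, descriptive patterns and distribution-free proper learning (Theorem 2 and Corollary 1). In particular, two-variable consistency is not NP-hard unless every problem in NP has a quasi-polynomial algorithm. The proof gives no explicit exponent, and the algorithm does not need one.

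Two ideas are borrowed. Treating word equations as matrix equations is familiar from proofs of Ehrenfeucht's conjecture [7]. Charging to light edges comes from Sleator and Tarjan [19], and our use of it resembles that in [10].

## 2 Preliminaries

Positions lie between letters, and $w[a..b)$ is the substring between positions $a$ and $b$. Inverses are taken in the free group. We write $p^\infty$ and ${}^\infty p$ for the right- and left-infinite repetitions of $p$. A *gap* of a pattern is a maximal constant substring, possibly empty.

A nonempty string $\omega$ is a *left root* of $w$ if $w$ is a prefix of $\omega w$. Right roots are defined symmetrically. A root is *proper* if it is shorter than $w$. A *border* is a nonempty proper prefix that is also a suffix.

We use the Fine–Wilf theorem [14] and the following standard facts.

- **(P1)** The occurrences of $w$ that start in an interval of length $|w|/2$ form an arithmetic progression. Its difference is the least period of $w$.
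- **(P2)** The borders of $w$ with lengths in $[2^i,2^{i+1})$ form a *class*. Their lengths form an arithmetic progression whose difference is the least period of the longest one.
- **(P3)** Only $O(\log|w|)$ primitive strings have a square that is a prefix of $w$ [3].

**Definition 1** Given finite sets $S_1,S_0\subseteq\Sigma^+$, the *two-variable consistency problem* asks whether some $\pi\in(\Sigma\cup\{x,y\})^+$ satisfies $S_1\subseteq L(\pi)$ and $S_0\cap L(\pi)=\emptyset$.

**Definition 2** An *independent system* of size $d$ consists of equations $u_i=v_i$ over $\Sigma\cup\{x,y\}$ and nonerasing substitutions $h_j$, for $1\le i,j\le d$, such that $h_j(u_i)=h_j(v_i)$ iff $i\ne j$. Its *witness length* is $n=\sum_{i,j}|h_j(u_iv_i)|$.

**Asymptotic convention.** Up to Theorem 1 we argue by contradiction. Suppose that for every $\nu$ there is a system with $n\ge4$ and $d>(\log n)^\nu$. Fix a nonprincipal ultrafilter on the values of $\nu$. Every object depends on $\nu$, and every assertion is meant for all $\nu$ in a member of the ultrafilter. The symbols $O,o,\Omega$ refer to this limit, and *finite* means bounded independently of $\nu$. All strings have length $n^{O(1)}$.

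A number is *small* if it is $(\log n)^{O(1)}$, and *large* otherwise. A quantity that is small for every choice of an object is uniformly small, since we may choose the worst object for each $\nu$.

We work with a large set $J$ of indices. *Almost all* means all but a small number. A *family* is a list of strings $f=(f_j)_{j\in J}$, and it is *constant* if it does not depend on $j$. A pattern $U$ also denotes the family of its values $U_j$.

*Thinning* replaces $J$ by a large subset. It preserves independence, and we use it finitely often. By thinning we can make:

- a function with a small range constant;
- any function either constant or injective;
- the lengths in a family equal within a factor $1+\log^{-2}n$.

**Lemma 1** Let finitely many families be given. After thinning, every free-group equation with finitely many occurrences of them and arbitrary constants holds either for all $j$ or for a small number of $j$. The same is true of every affine equation in their lengths.

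PROOF. Embed the free group in $SL_2(\mathbb Z)$. Represent $j$ by the matrix entries and lengths of its strings. Among the irreducible complex varieties of small degree that contain the points of a large set of indices, take one of least dimension, and thin to that set. Each equation gives polynomials of bounded degree. If one of them does not vanish on the variety, then by Bézout's theorem it cuts out a small number of components of small degree and lower dimension. Each component accounts for a small number of indices. □

A *syllable* is a constant or a family $p^{m_j}$ with $p$ constant and primitive. A finite product of syllables is *elementary*. A family is *parametric* if it is a pattern in finitely many powers $t_1,\dots,t_r$. Here $t_s=P_s^{m_s}$, the base $P_s$ is a pattern in $t_1,\dots,t_{s-1}$, and $m_s$ depends on $j$.

**Lemma 2** Each of the following holds after thinning, as does its mirror image.

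1. A family that is a prefix of a constant and a suffix of a constant has the form $p^mA$, with $p,A$ constant.
2. A family that is a prefix of an elementary family and a suffix of an elementary family is elementary.
3. If $f$ and $fg$ are elementary, so is $g$.
4. Let $y$ have a left root that is a suffix of a constant $G$ and a right root that is a prefix of a constant $G'$, of total length at most $|y|$. Then $y$ has an elementary left root.
5. A family with elementary left and right roots is parametric.

PROOF. (1) Every nonempty member other than the longest is a border of the longest. Apply (P2).

(2) Cut at the syllable boundaries of both families. Each piece is a whole syllable, or is a prefix of one syllable and a suffix of another. Apply (1).

(3) We may assume that $f$ is one syllable and ends in a fixed syllable $\sigma$ of $fg$. By (1), its part in $\sigma$ is $p^mA$. The claim is clear if $m$ is constant. If $\sigma$ is constant, the rest of $\sigma$ is $\tilde p^{\,M-m}A'$ for a conjugate $\tilde p$ of $p$. If $\sigma=q^e$, then by Fine–Wilf either $p=q$, which is immediate, or $p^mA$ lies in the constant prefix $q^2$.

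(4) By Fine–Wilf, the roots are powers of $uv$ and $vu$ for some $u,v$. The family $v$ is a suffix of $G$ and a prefix of $G'$. The family $u$ is a suffix of $Gv^{-1}$ and a prefix of $v^{-1}G'$. By (2) and (3), $uv$ is elementary.

(5) By symmetry, let the left root $\omega$ be the shorter. Write the family as $\omega^ez$, with $z$ a proper prefix of $\omega$. Then $z$ is a suffix of the right root, and (2) applies. □

## 3 Variables of one length scale

Fix a scale $K\to\infty$; we ignore rounding of fractions of $K$. A family is *short* if its length is $O(K)$, and *smooth* if it has a period $o(K)$. A *basis* is a finite set of families of length at least $K$, each short or smooth. We use its members as variables.

Let $P$ be a pattern over a basis such that $P$ contains a variable and $P^\infty$ is not smooth. Let $\ell_j$ be the length of the longest common prefix of $U_jP_j^\infty$ and $V_j$, and put
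$$r_j(U,V)=\max(0,\ell_j-|U_j|)/|P_j|.$$

**Lemma 3** Let $X$ be a basis. After thinning, the following hold for all patterns $U,V$ over $X$ and all $P$ as above.

1. $U=V$ holds for all $j$ or for a small number of $j$.
2. There is an $R$ such that $r_j(U,V)\ge R-2$ for all $j$, and $r_j(U,V)\le R+O(1)$ for almost all $j$.
3. Suppose that all variables are short and $U$ is a prefix of $V$ on a large set. Then, on a large set, $U^{-1}V$ is the product of a smooth family, a short family and a suffix of the pattern $V$.

PROOF. *Marks.* For each $z\in X$, cut $z[K/4..3K/4)$ into three equal windows. If a window has a common substring of length $K/12$ on a large set, thin to that set and call this substring its *pivot*. Otherwise its pivot is its first half. Thin so that each pivot is smooth or has least period $\Omega(K)$.

For a smooth pivot, let $\rho$ be the lexicographically least conjugate of its shortest left root. A *$\rho$-run* is a maximal extension of an occurrence of $\rho$ with period $|\rho|$. In every $z\in X$, mark:

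- the start of every occurrence of a nonsmooth pivot;
- the starts of the first and last copies of $\rho$ in each $\rho$-run that touches an end of $z$ or has length at least $K/12$.

There are finitely many marks, and in a smooth $z$ they lie within $o(K)$ of an end. Make their arrangement constant. Then apply Lemma 1 to the families $\rho$ and to the pieces into which the marks cut the variables.

*Links.* A *point* of $U$ is a symbol boundary or a mark in a variable occurrence. Let $U_\alpha$ be the text before the point $\alpha$. A *link* is a pair $(\alpha,\beta)$ such that $U_\alpha=V_\beta$ for all $j$, or $U_\alpha\rho^m=V_\beta$ for all $j$ with some $\rho$ and $|m|\le10$. The initial points form a link. Choose a link with $\alpha$ as late as possible.

For given $j$, let $z$ be the first variable occurrence on either side that starts no earlier than $K/8$ before $\alpha$. Between the link and $z$, each side has only $O(K)$ letters of one variable, followed by part of a gap. We claim that almost all $j$ satisfy one of the following.

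- (i) There is no such $z$, or the common prefix of $U_j$ and $V_j$ does not include the first $K$ letters of $z$.
- (ii) The $\rho$-runs of $U_j$ and $V_j$ through a pivot of $z$ end at different positions. Each ends within $o(K)$ of one of finitely many points.

Consider a large set on which (i) fails. The three windows of $z$ face at most two boundaries of variables on the other side. So one window faces a single variable occurrence or a single gap, and we may take all these choices constant. If it faces a gap, its position there varies by $O(K)$. A large set of its values then share a substring of length $K/12$, so its pivot is constant.

If the pivot is not smooth, its start is one of finitely many points on each side. The equation leading from the link to these points has finitely many variable occurrences. Lemma 1 gives a later link, a contradiction.

So the pivot is smooth. On each side, take the first copy of $\rho$ in its run within the relevant variable or gap. There are finitely many choices for these points $\alpha',\beta'$. By Lemma 1, $U_{\alpha'}^{-1}V_{\beta'}$ commutes with $\rho$ for all $j$. Let $\alpha''$ be the last point with $U_{\alpha'}^{-1}U_{\alpha''}\in\rho^*$ for all $j$, and define $\beta''$ in the same way.

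For almost all of our indices, $\rho^{10}$ does not follow $\alpha''$. Otherwise three consecutive copies among these ten lie in one variable or one gap. In a variable, the last copy of the run is marked. In a gap, a square of a conjugate of $\rho$ starts at a fixed position, so by (P3) a large set shares both $\rho$ and the position of a later copy. In both cases Lemma 1 contradicts the choice of $\alpha''$. The same argument applies to $\beta''$.

Suppose that the two runs end together on a large set. Then $|V_{\beta''}|-|U_{\alpha''}|=m|\rho|$ on a large set for some $|m|\le10$, and hence for all $j$. Since $U_{\alpha''}^{-1}V_{\beta''}$ commutes with the primitive string $\rho$, it equals $\rho^m$. This is a later link, which proves the claim.

*Conclusions.* If $U=V$ on a large set, the claim shows that $z$ does not exist. Only finitely many variable occurrences remain after the link, and Lemma 1 gives (1).

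For (2), apply the claim to $UP^M$ and $V$, with $M$ sufficiently big. Let $R$ be the number of the copy of $P$ containing $\alpha$, or $0$ if $\alpha$ is in $U$. The link gives the lower bound. Gaps and smooth substrings of $P^M$ have length $O(|P|)$, which gives the upper bound.

For (3), in case (i) the end of $U$ is within $O(K)$ of a fixed symbol boundary of $V$. In case (ii) it lies in a smooth run that ends within $O(K)$ of such a boundary. □

**Lemma 4** In the setting of Lemma 3, let $t$ be a family that commutes with $P$ and satisfies $|t|\ge2|P|$. Suppose that each unit interval contains $|t_j|/|P_j|$ for a small number of $j$. Then Lemma 3(1) holds for patterns over $X\cup\{t\}$.

PROOF. Take an equation that holds on a large set, and append a new letter to both sides. We use induction on the number of occurrences of $t$. Let $U,V$ be the longest $t$-free prefixes of the two sides, with $|U|\le|V|$ on a large set of solutions. Then $t$ follows $U$.

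Suppose that $t$ also follows $V$, and that $UP^\infty=VP^\infty$ on a large set. Lemma 3(2), applied to $VP^M$ with $M$ sufficiently big, gives this equality for all $j$. Thus $U^{-1}V$ commutes with $t$, and the two occurrences of $t$ cancel.

Otherwise put $V'=VP^2$ if $t$ follows $V$, and $V'=V$ if not. Write the first side as $UtU_1tU_2\cdots$. Let $U_s$ be the first factor that fails to commute with $P$ for some $j$; by Lemma 3(1) it fails for almost all $j$. Let $W$ be $U_1\cdots U_s$, followed by $P^2$ if $t$ follows $U_s$.

For almost all of our solutions, $V'$ is not a prefix of $UP^\infty$ and $W$ is not a prefix of $P^\infty$. Both sides depart from $UP^\infty$ at the same position, so
$$r_j(U,V')=s\,|t_j|/|P_j|+r_j(\varepsilon,W).$$
By Lemma 3(2), $|t_j|/|P_j|$ lies in a bounded interval on a large set, a contradiction. □

Replacing every letter $a$ by $a^n$ preserves equality and inequality of strings. Hence Lemma 3(1) applies to any single variable, and **no large independent system has only one variable**.

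**Lemma 5** In a large independent system, after thinning, $x$ has a left root $U^{-1}V$ and a right root $V'U'^{-1}$, where $U,V,U',V'$ are patterns in $y$.

PROOF. Apply Lemmas 1 and 3 to $y$, and choose $i\in J$. With a new letter $\#$, the $i$-th equation is equivalent to $u_i\#v_i=v_i\#u_i$. Write this as $U_0xU_1\cdots xU_k=V_0xV_1\cdots xV_k$.

Suppose that $|U_s|=|V_s|$ identically for every $s$. Then $U_s=V_s$ for all $j\ne i$, and hence also for $j=i$, which is impossible. So these lengths differ for some $s$, and then they differ for almost all $j$. The first and the last such $s$ give the two roots. □

## 4 Parametric substitutions

**Lemma 6** In a large independent system, $y$ is not parametric.

PROOF. Let $y$ be a pattern in the powers $t_1,\dots,t_r$. We use induction on $r$, first for systems in which $x$ is also a pattern in these powers, and then in general. If $r=0$, there is only one variable.

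We may assume that all exponents take only large values, and that bases containing no power are primitive. Let $p$ be a shortest such base. Every base then has length at least $|p|$. If a constant prefix or suffix whose length is a small multiple of $|p|$ or less is removed from a pattern in the powers, the result is again such a pattern, after lowering the exponents.

*The reduction.* A *block* is a maximal occurrence of a power of $p$. Distinct blocks overlap in fewer than $|p|$ letters. Let $\Phi_\mu$ reduce each block exponent that is at least $40$ to its representative modulo $\mu$ in $[40,40+\mu)$. Then $\Phi_\mu(uv)=\Phi_\mu(\Phi_\mu(u)\Phi_\mu(v))$.

Any two distinct strings remain distinct for some $\mu=O(\log n)$. Indeed, if $\Phi_1$ identifies them, they differ only in block exponents, and we take $\mu$ not dividing some nonzero difference. Thin so that one $\mu$ separates $h_i(u_i)$ from $h_i(v_i)$ for all $i\in J$. The next two steps apply to $\Phi=\Phi_\mu$ and to $\Phi=\Phi_1$.

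*Its effect on patterns.* Call a family *steady* if it is constant, or if it has a constant prefix and a constant suffix of length $5|p|$. Let $z$ be steady. A block of $\Phi(z)$ that has at least four copies and starts within the first $|p|$ letters has a small exponent, which we make constant. If it also ends within the last $|p|$ letters, then $\Phi(z)$ is constant. Otherwise split off all but three of its copies. Doing the same on the right gives $\Phi(z)=Az'A'$, with $A,A'$ constant.

Consider a pattern in such families $z'$. A block that is not inside one variable meets at most two variables, each in at most four copies, and its exponent does not depend on $j$. It can therefore be reduced by deleting constants. Hence $\Phi$ sends each pattern in steady families $z$ to a pattern in the families $z'$.

*Its effect on the powers.* Every $t_s$ is steady. Make $m_s\bmod10$ constant and put $Q=\Phi(P_s^{10})$. If $Q^\infty$ is a suffix of $p^\infty$, then $\Phi(t_s)$ is constant after thinning. This covers the power with base $p$. Otherwise the preceding step gives
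$$\Phi(Q^m)=A(Q'C)^{m-1}Q'A'$$
with $A,C,A'$ constant.

By induction on $s$, all $\Phi(t_s)$ are therefore patterns in fewer than $r$ new powers. A new constant base still has a primitive root of length at least $|p|$, because its repetition is either unchanged or contains $p^{40}$.

*The ends of $x$.* We claim that if $V=Ug$, with $U,V$ patterns in the powers, then the first $5|p|$ letters of $g$ are constant after thinning. Use induction on $r$; without powers, $g$ is constant.

The string $\Phi_1(V)$ arises from $\Phi_1(U)\Phi_1(g)$ by shortening at most two blocks at the junction. We can do this while leaving at least ten copies on any side from which we delete. Thus $\Phi_1(V)=U''g''$, where $g''$ begins with the same $5|p|$ letters as $g$. After thinning, $U''$ is $\Phi_1(U)$ with a constant suffix of length $O(|p|)$ removed. Both $U''$ and $\Phi_1(V)$ use fewer powers, so the claim follows.

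By Lemma 5, the claim and its mirror image, $x$ is steady or is both a prefix and a suffix of constants. In the second case $x$ is elementary, and we add its power to the list. When $x$ is a pattern in the powers, it is automatically steady.

Now $\Phi_\mu$ gives a large independent system in $x',y'$ with fewer powers, or one with at most one variable. If $x$ was a pattern in the powers, so is $x'$. This completes both inductions. □

## 5 Overlaps of one-variable patterns

In this section $K\to\infty$, $K\le|y_j|\le(1+\log^{-2}n)K$, and **$y$ is not parametric on any large set**. We describe how two patterns in $y$ can overlap when the shift depends on $j$. The hypothesis excludes examples such as $y_j=a^j$, for which $\prod_i ya^ib$ and $\prod_i a^ib$ overlap with a different shift for every $j$.

A constant string $G$ *hosts* $j$ at position $a$ if $G[a..)$ is a left root of $y_j$. After thinning, and possibly reversing all strings, we are in one of two cases.

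**Case A.** Every interval of $K$ positions in every constant string hosts a small number of indices.

**Case B.** Some interval of $K$ positions hosts all indices, and the same holds after reversal. On no large set does $y$ have an elementary left root.

Indeed, unless thinning leads to Case A in one direction, we can thin until all indices are hosted in both directions. If an elementary left root then exists on a large set, thin to that set. By Lemma 2(5), no large subset has an elementary right root, and we reverse.

In both cases we have the following property.

**(H)** For constants $p,A$, only a small number of $y_j$ have a left root of the form $p^mA$, $m\ge0$. In particular, one position hosts a small number of indices.

**Lemma 7** In Case B, after thinning, there are distinct strings $\lambda_j$ of a common length $D=o(K)$ with the properties below. Call a hosting of $j$ at $a$ *legal* if $G[..a)$ ends with $\lambda_j$.

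1. Every interval of $K$ positions hosts a small number of indices illegally.
2. There is at most one constant $C$ such that $y_jC$ ends with $\lambda_j$ on a large set. If it exists, call it $C_0$. Then $|C_0|<D$.
3. In every interval of $K$ positions, only a small number of indices have a legal hosting at $a$ such that $y_jG[..a)$ ends with $y_jC_0$, and either $a<|y_jC_0|$ or $|G|-a<|y_j|$.

PROOF. *Hosted roots are long.* Suppose that a large set is hosted with roots of length $o(K)$. By Lemma 2(4), we may assume that the right roots from Case B are longer than $K/2$. A large set of $y_j$ then share a substring of length $K/4$, so they have the same least period. The suffix of the host of that length is a constant left root, contrary to (H). Thus, on any large hosted set, we may take the roots to have length $\Omega(K)$.

*Placements.* Choose a string $Z$, and positions $a_j$ at which prefixes of $y_j$ of length $\Omega(K)$ occur in it, as follows.

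- (α) If, on a large set, such prefixes are substrings of one $p^\infty$ with $p$ primitive and $|p|=o(K)$, take $Z=p^\infty$. Thin so that the $a_j$ lie in an interval of length $|p|/4$.
- (β) Otherwise let $Z$ be the host from Case B. Thin so that the $a_j$ lie in an interval of length $o(K)$.

Let an interval of $K$ positions of $G$ host a large set at positions $\tilde a_j$. In (α), a large subset lies in one $p$-run of $G$, and $\tilde a_j-a_j$ is constant modulo $|p|$.

In (β), $\tilde a_j-a_j$ is constant on a large subset. Otherwise make these shifts distinct and within $o(K)$ of each other. A substring of $Z$ of length $\Omega(K)$, starting at $\max a_j$, then has period $o(K)$. If $a_j$ lies before the start of this run, that start determines the shift. This happens for at most one $j$, and the other indices put us in (α).

No large set has all the strings $Z[a_j..a_l)$, $a_j\le a_l$, in $q^*$ for one $q$. By the description of placements, this would give elementary left roots.

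*Choice of $\lambda_j$.* Make the $a_j$ distinct, and split them into $\sqrt{|J|}$ consecutive groups of equal size. A large number of groups have diameter in $[D/4,D/2)$ for one $D$. Keep every sixth of these groups. By (P1) and the preceding paragraph, each kept group has a large number of distinct contexts $Z[a_j-D..a_j)$.

Greedily choose a large number of representatives from different groups with distinct contexts, and call these contexts $\lambda_j$. The chosen positions are more than $D$ apart, in (α) also modulo $|p|$.

(1) By the description of placements, every large hosted set has a large subset in which all hostings except the leftmost are legal.

(2) A constant of length at least $D$ determines $j$. If $C_0$ exists, thin to its indices. Suppose that two constants $C,C'$ with $|C|<|C'|<D$ both work for $j$. Then $\lambda_jC^{-1}$ has the right root $C'C^{-1}$. This determines $\lambda_j$, and hence $j$.

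(3) Suppose that a large set has such hostings. We may take their positions more than $D$ apart. Write $G=\omega'C_0\omega$, where $\omega=G[a..)$. Then $\omega$ is a left root of $y$, $\omega'$ is a right root, and one of them is proper. By Lemma 2(3), it suffices to show that one of them is elementary.

First let $\omega$ be proper, and write $y=\omega\beta$. By Lemma 2(4), we may assume $|\beta|\le|\omega'|$. Thus $G=E\beta C_0\omega$, where one of $E,\omega$ is a suffix of the other. Either $E$ is a prefix and a suffix of $G$, or it ends with a constant string of length $\Omega(K)$. By Lemma 2(1) or (P1), after thinning,
$$W:=\beta C_0\omega=q^mA,\qquad m|q|=\max_l|E_l|-|E|.$$
If $|\omega|\le|\beta|$, then $\omega$ is a prefix of $W$ and a suffix of $G$, so it is elementary.

Otherwise $\beta C_0\beta$ is a prefix of $W$. Make the lengths $|\beta_j|$ nearly equal, and choose a fixed position near the middle of the second $\beta$. If this position lies within $q^m$, the prefix of $W$ up to it is constant. When $|\beta|<|C_0|$, the spacing of the hostings ensures this for all but finitely many indices. In the remaining case $m|q|=O(|\beta|)$, and we thin so that $m|q|$ varies by $o(|\beta|)$.

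In either case, $W$ has an elementary prefix $W^\circ$ ending inside the second $\beta$. The family $(\beta C_0)^{-1}W^\circ$ is a prefix of $W$ and a suffix of $W^\circ$. By Lemma 2 it is elementary, and so are $\beta C_0$ and $\omega$.

Now let only $\omega'$ be proper, so that $y$ lies inside $G$. If $|\omega'|=\Omega(K)$, the mirror argument applies. If $|\omega'|=o(K)$, a large set of $y_j$ share a long substring and have the same least period. Then $\omega'$ is a power of a constant prefix of $G$. □

In Case A we call every hosting illegal, and there is no $C_0$. The three statements of Lemma 7 then hold trivially. If $C_0$ exists, thin so that the least conjugate $w$ of the primitive root of $yC_0$ is constant or injective. From now on let $d=|J|$.

We next consider a string covered by overlapping occurrences of $y_j$, the situation studied in [17]. A *chain* is a sequence of factorizations
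$$y_j=\beta_sc_s\beta_{s+1},$$
where the $\beta_s$ are borders.

A border $\beta$ is *deep* if it is not one of the two longest in its class. Then $f^2\beta=\beta\tilde f^2$ is a border, where $f,\tilde f$ are the shortest left and right roots of the longest border of the class. Call $f,\tilde f$ *period strings* of $j$. Each index has $O(\log n)$ of them.

A factorization $\beta c\beta'$ is *reduced* unless $\beta$ is deep and $c$ begins with its $\tilde f^2$, or $\beta'$ is deep and $c$ ends with its $f^2$. The string $c$ is then a *reduced gap* of $j$.

Each index has a small number of reduced gaps. To see this, fix the two classes. If exactly one border is deep, then $|c|<2|f|$, which leaves $O(1)$ choices. If both are deep, the periodic prefix and the periodic suffix of $y_j$ overlap in at least the sum of their periods. So $y_j$ is periodic, and again there are $O(1)$ choices for $c$.

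A gap is *popular* if it is a reduced gap of at least $d^{0.99}$ indices. A period string is *popular* if it belongs to at least $d^{0.9}$ indices. Up to small factors, there are at most $d^{0.01}$ and $d^{0.1}$ of these, respectively.

Let $\Gamma(c)$ consist of $c$ and the popular gaps. Let $\Psi(c)$ consist of the popular period strings, together with the nonempty prefixes and suffixes of members of $\Gamma(c)$ whose length is the difference of the lengths of two members. Call $c$ *suspicious* for $j$ if one of the following holds.

- (a) It is an unpopular reduced gap of $j$.
- (b) It begins or ends with the square of an unpopular period string of $j$.
- (c) The string $y_j$ has a left root $\beta c'$, where $c'\in\Gamma(c)$ and $\beta$ is a prefix of $\varphi^\infty$ and a suffix of ${}^\infty\psi$, for some $\varphi,\psi\in\Psi(c)$.

For one $c$, these conditions hold for at most $d^{0.99}$, $d^{0.9}$ and $d^{0.21}$ indices, up to small factors. The second bound uses (P3). The third uses Lemma 2(1) and (H).

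**Lemma 8** Suppose that no gap of a chain is suspicious for $j$. Then, apart from $O(1)$ steps at its ends, all its gaps are popular and $c_{s+2}=c_s$.

PROOF. We use three observations.

- If $|c_{s-1}|<|c_s|$, then $\beta_{s-1}=\varphi\beta_{s+1}$, where $\varphi$ is the suffix of $c_s$ of length $|c_s|-|c_{s-1}|$. Both borders are prefixes of $\varphi^\infty$.
- If $|c_s|>|c_{s+1}|$, then $\beta_{s+2}=\beta_s\psi$ for the corresponding prefix $\psi$ of $c_s$. Both borders are suffixes of ${}^\infty\psi$.
- If one border is a prefix of $\varphi^\infty$ and another is a suffix of ${}^\infty\psi$, the shorter of them is both.

Suppose that $\beta_s$ is deep and $c_s$ begins with $\tilde f_s^2$. By (b), $\tilde f_s$ is popular. By (b) and (c), $c_{s-1}$ does not end with $f_s^2$. Hence $|c_{s-1}|<2|f_s|\le|c_s|$.

If $c_{s-1}$ were reduced, it would be popular, and the shorter of $\beta_{s-1},\beta_s$ would give (c) for $c_s$. So $\beta_{s-1}$ is deep, $c_{s-1}$ begins with $\tilde f_{s-1}^2$, and $|f_{s-1}|<|f_s|$. Repeating the argument gives $|f_{s-2}|<|f_s|$ and $|c_{s-2}|<|c_{s-1}|$. The last inequality says that $|\beta_{s-2}|>|\beta_s|$, which implies $|f_{s-2}|\ge|f_s|$, a contradiction.

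The mirror argument excludes the other kind of unreduced factorization. So all interior gaps are reduced, and hence popular.

Now suppose that $|c_{s-1}|<|c_s|$. If also $|c_s|>|c_{s+1}|$, the observations give (c). Otherwise $\beta_{s-1}=\beta_{s+1}\tilde\varphi$, where $\tilde\varphi$ is the prefix of $c_{s+1}$ of length $|\varphi|$. This again gives (c). A decrease in length is excluded symmetrically. The gaps thus have equal lengths, so $\beta_{s+2}=\beta_s$ and $c_{s+2}=c_s$. □

Call a family *plain* if it is a finite product of short families, smooth families and patterns in $y$.

**Lemma 9** Let $z$ be a prefix of $V$ and a suffix of $U$, where $U,V$ are patterns in $y$. After thinning, $z=AP^mA'$, with $A,P,A'$ plain and $m$ depending on $j$.

PROOF. Make the lengths $|z_j|$ equal to some $M$ within a factor $1+\log^{-2}n$. We may assume $M/K\to\infty$. Align $U_j$ and $V_j$ along $z_j$.

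Give $y$ weight $K$ and each constant letter weight $1$. Measure *nominal positions* by weight, with $V$ starting at $0$ and $U$ ending at $M$. Symbols that face each other have nominal positions differing by $O(K+M/\log^2n)$. We work away from the ends of the overlap.

*Trains.* An occurrence of $y$ is *matched* for $j$ if an occurrence on the other side starts at the same place. The first letter of an unmatched occurrence faces one of two things.

- It faces the interior of an occurrence of $y$. That occurrence is its *predecessor*, by an *overlap step*.
- It faces a constant, so the opposite gap hosts $j$. If the hosting is legal and its own preceding gap is $C_0$, the previous occurrence on its own side is its predecessor, by a *gap step*. Otherwise it has no predecessor.

Predecessors are unmatched. The last letter of a predecessor faces a variable in an overlap step and a constant in a gap step, so no occurrence has two successors. The unmatched occurrences therefore form disjoint sequences, which we call *trains*.

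*Blame.* We blame the following symbols for $j$:

- a letter at which $j$ is hosted illegally, or as in Lemma 7(3);
- an occurrence of $y$ whose preceding gap $C\ne C_0$ is such that $y_jC$ ends with $\lambda_j$;
- an occurrence of $y$ followed by a gap of length below $2K$ that is suspicious for $j$;
- if $w$ is injective, a letter at which $(y_jC_0)^4$ occurs inside a gap.

Blame depends only on the symbols within distance $5K$. An interval of nominal length $K$ is blamed for at most $d^{0.99}$ indices, up to a small factor. The first member of a train is blamed or faces a blamed letter.

The *hot strings* are $(yc)^\infty$, where $c$ is a popular gap or $C_0$, and also $w^\infty$ if $w$ is constant. A symbol is *hot* if its neighbourhood of radius $10K$ is a substring of a hot string. Otherwise it is *cold*. Condition (a) never holds for a popular gap. Hence all hot symbols together are blamed for only $o(d)$ indices, which we discard.

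Consider a stretch of a train with no blamed symbol nearby on either side. Both occurrences in an unblamed gap step face a single gap, so the neighbouring steps are gap steps too. If all steps are gap steps, the two sides are substrings of $(yC_0)^\infty$ and $w^\infty$, and $w$ is constant. If all steps are overlap steps, they form a chain and Lemma 8 applies. In either case **both sides are hot**, except within $O(K)$ of the ends of the stretch.

We show that one of two outcomes occurs.

- (I) For a large set of indices, some fixed interval of length $\Omega(M)$ has no unmatched occurrence.
- (II) Some part of $U$ of weight $\Omega(M)$, inside the overlap, is a substring of a hot string.

Cut both patterns into cells of nominal length $K$, and call a cell cold if a cold symbol starts in it.

*Few cold cells.* Suppose that $[M/3,2M/3]$ has a small number of cold cells. Discard the $o(d)$ indices blamed there. If no remaining index has an unmatched occurrence in $[0.5M,0.6M]$, we have (I). Otherwise a train extends from there back to $0.35M$, and we have (II).

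*Many cold cells.* Otherwise choose $O(\log n)$ evenly spaced nested intervals between $[M/3,2M/3]$ and $[M/4,3M/4]$. Among them are consecutive intervals $I\subset I'$ such that $I$ has a large number $L$ of cold cells and $I'$ has at most $2L$.

Choose a cold symbol in each cold cell of $I$. Call it *spoiled* for $j$ if there is an unmatched occurrence within distance $50K$. A spoiled symbol lies within $O(K)$ of a blamed symbol on either side, or of the last member of a train. All but $O(1)$ of the trains concerned begin at blamed places in $I'$. The number of symbols spoiled for $j$ is therefore $O(1+b_j)$, where $b_j$ counts the cells of $I'$ blamed for $j$. These cells are cold, so the sum over $j$ is $o(Ld)$.

Call a symbol a *start* if it is within distance $K$ of a cold symbol of $I'$. The starts have total weight $O(KL)$. Around an unspoiled symbol, the two patterns agree symbol by symbol. The symbol facing it is thus also cold, and the starts near it face starts. We obtain triples (start, facing start, $j$) of total weight $\Omega(KLd)$, where a triple has the weight of its start.

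Form the trie of the pattern suffixes that begin at starts. An edge is *light* if at most half of the suffixes through its upper node continue along it. Each suffix has $O(\log n)$ light edges, and each node has at most one outgoing edge that is not light.

Suppose that a triple meets an unmatched occurrence before $0.9M$. At the first one, its two suffixes separate in the trie. One continues with $y$, and the other continues with a gap that hosts $j$. We charge $j$ to a light edge on one of the two suffixes.

1. If the edge into the gap is light, charge it. By (H), its position hosts a small number of indices.
2. Otherwise the $y$-edge is light. If the hosting is legal, charge that edge. The preceding gap is not $C_0$, since there is no unmatched predecessor. By Lemma 7(2), a small number of indices are possible.
3. If the hosting is illegal and the gap side has a light edge within the next $2K$ symbols, no later than its next $y$, charge that edge. By Lemma 7(1), a small number of indices are possible.
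4. In the remaining case, the node determines the gap up to length $2K$ or up to its end. Charge the $y$-edge. By (H), a small number of indices are possible.

Each suffix thus receives a small number of indices. A start and an index determine the facing start, so the charged triples have total weight at most a small multiple of $KL$. Hence $\Omega(d)$ indices have an uncharged triple. This gives (I) on $[0.8M,0.85M]$.

*Conclusion.* In (I), a fixed subpattern of $U$ of weight $\Omega(M)$ occurs in $V$, at positions within $o(M)$ of one another. Encode $y$ by a new letter followed by $K-1$ copies of another new letter, and apply (P1). The occurrences are separated by powers of one pattern $P$. Thus $z=AP^mA'$, with $A$ a prefix of the pattern $V$ and $A'$ a suffix of the pattern $U$.

In (II), choose inside the hot part a symbol boundary of $V$, and a symbol boundary of $U$ lying $\Omega(M)$ later. The text between them is a short family times a power of a fixed conjugate of $yc$ or of $w$. □

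## 6 Tractability of consistency problem

**Theorem 1** There is an absolute constant $c$ such that every independent system in two variables with constants, with nonerasing substitutions and witness length $n\ge4$, has size at most $(\log n)^c$.

PROOF. Suppose that there is a large system. Replace each letter $a$ by $a^n$. After thinning, and exchanging the variables if necessary, $|y|\le|x|$ and $K\le|y|\le(1+\log^{-2}n)K$, with $K\to\infty$. By Lemma 6, $y$ is not parametric on any large set.

It suffices to thin so that every equation in $x,y$ holds for all indices or for a small number of them. For $i\in J$, the $i$-th equation then gives a contradiction.

By Lemma 5 and Lemma 3(3), $x$ has a plain left root $g$ and a plain right root $g'$. By symmetry, assume $|g|\le|g'|$. Write $x=g^ez$, where $z$ is a proper prefix of $g$. Then $z$ is also a suffix of $g'$.

Remove from the left of $z$ the complete factors of $g$ that it contains. From the right of the remainder, remove the complete factors of $g'$. What is left is a prefix of one factor and a suffix of another. It is short or smooth, or Lemma 9 applies to it. Hence
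$$x=g^eAP^mA',$$
with $g,A,P,A'$ plain. Make each exponent constant or injective. A power is plain if its exponent is constant or the repetition of its base is smooth.

Finitely many plain families of length at least $K$ are patterns over a common basis containing $y$: merge any factor shorter than $K$ with $O(K)$ adjacent letters. If $x$ is plain, Lemma 3(1) therefore finishes the proof.

The base of a power that is not plain has length $\Omega(K)$. Replace the base by a bounded power of itself, and move a copy into each neighbouring factor. All these families then have length at least $K$. If the base is a constant pattern, add a constant family to the basis so that the base contains a variable. When only one such power remains, Lemma 4 finishes the proof.

Suppose that both powers remain. We make this adjustment for $P^m$ only, and assume $e\ge3$. Note that $|P^m|<|g|$.

If $g^2A$ is a suffix of ${}^\infty P$ on a large set, then $g$ commutes with $APA^{-1}$ by Fine–Wilf. So $x=tAA'$, where $t=g^eAP^mA^{-1}$ commutes with $g$ and $\lfloor|t|/|g|\rfloor=e$. Lemma 4 applies again.

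Otherwise use the mirror image of Lemma 3(2). For almost all $j$, the longest common suffix of $g^2A$ and ${}^\infty P$ has length $(R+O(1))|P|$. The longest common suffix of $x$ and ${}^\infty PA'$ therefore has length
$$|A'|+(m+R+O(1))|P|,$$
which is less than $|x|$. But $x$ is a suffix of a fixed power of $g'$. By the same lemma, this length is $|A'|+(R'+O(1))|P|$ for almost all $j$. So $m$ takes finitely many values on a large set, although it is injective. □

**Theorem 2** The consistency problem for nonerasing patterns with at most two variables is decidable in deterministic time $2^{(\log N)^{O(1)}}$, where $N$ is the total length of the examples. In the same time, one can list every subset of the sample that such a pattern cuts out, with a pattern for each.

PROOF. A *candidate* is a triple $(w,\xi,\eta)$, where $w$ is an example and $\xi,\eta$ are nonempty substrings of $w$. There are at most $N^5$ candidates. The *type* of $\pi$ records its numbers of constants, of $x$'s and of $y$'s. Its *trace* is
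$$T(\pi)=\{(w,\xi,\eta)\mid \pi[x/\xi,\,y/\eta]\text{ is a prefix of }w\}.$$

Fix a type, and suppose that the traces of this type shatter $d$ candidates. Take $\pi_0$ whose trace contains all of them, and $\pi_i$ whose trace omits exactly the $i$-th. Patterns of one type have images of equal length. So $\pi_0=\pi_i$ holds under the substitution of the $j$-th candidate iff $i\ne j$.

This is an independent system of witness length $N^{O(1)}$. By Theorem 1, $d\le(\log N)^{O(1)}$. By Sauer's lemma [18], a set system of VC-dimension $d$ on $Q$ points has at most $(Q+1)^d$ members. Hence each type has $2^{(\log N)^{O(1)}}$ traces.

The type and trace of $\pi$ determine those of $\pi\sigma$, for each symbol $\sigma$, in polynomial time. Indeed, the type tells us where to test $\sigma$ in each surviving candidate. Explore these pairs breadth first from the empty string up to length $N+1$, keeping one pattern for each pair. Longer patterns, and patterns with letters outside the sample, generate no example.

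Finally, $w\in L(\pi)$ iff $T(\pi)$ contains a candidate for $w$ whose image has length $|w|$. This too depends only on the type and the trace. □

**Corollary 1** The following hold for nonerasing patterns with at most two variables.

1. A pattern with the fewest errors on a labelled sample can be found in time $2^{(\log N)^{O(1)}}$. If $|\Sigma|\ge2$, so can a pattern that is descriptive within this class for a nonempty positive sample.
2. On strings of length at most $\ell$, the class has VC-dimension $(\log\ell)^{O(1)}$. It is properly and agnostically PAC-learnable under every distribution, in time quasi-polynomial in $\ell$, $1/\epsilon$ and $\log(1/\delta)$.

PROOF. The first claim is read off the list in Theorem 2. For a descriptive pattern, consider the patterns that generate the whole sample. Maximize the length, then maximize the number of constants, then minimize the number of distinct variables. These criteria depend only on the type. A pattern with a strictly smaller language containing the sample would have the same length. By Angluin's inclusion criterion for patterns of equal length [2], it would arise by replacing variables with single symbols. It would then have more constants or fewer variables, a contradiction.

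If $m$ strings of length at most $\ell$ are shattered, Theorem 2 gives $m\le(\log m\ell)^{O(1)}$, and so $m\le(\log\ell)^{O(1)}$. Learnability follows from (1) and uniform convergence [20]. □
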